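# Universal Priors for Learning by Belief Revision

Claude

*Autonomous unpublished manuscript*

An agent who sets out to learn something brings two things to the task. She has background knowledge, which fixes the worlds that are possible, and she has a bias, which says which of them are more plausible. In belief-revision theory the first is an epistemic state and the second is a prior plausibility order. One would expect the bias to be a lasting trait of the agent, which she carries from one problem to the next.

Belief revision was studied as a way of learning by Kelly (1998) and by Martin & Osherson (1998). Our starting point is the main result of Gierasimczuk (2010, Chapter 4), also presented by Baltag, Gierasimczuk, & Smets (2019). It says that conditioning and lexicographic revision are *universal*: over a countable set of atoms, every epistemic state that is identifiable in the limit from positive data has a prior from which these methods identify it. An example in the same chapter shows that the prior cannot always be well-founded.

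Two later lines of work are close to ours. Baltag, Gierasimczuk, & Smets (2015) proved that, with countably many observables, conditioning solves every question that is solvable in the limit. Baccini, Christoff, Gierasimczuk, & Verbrugge (2025) described which priors succeed on a given state. In all these results the prior is fitted to the problem, and the possible observations are countable.

We strengthen the universality theorem in three ways.

1. *One prior suffices, and the set of atoms may have any cardinality.* If $U$ is a countable union of identifiable states, then a single linear order on $U$ identifies every identifiable $S\subseteq U$ and solves every solvable question on every $S\subseteq U$ (Theorem 3.7).
2. *We determine when the prior can be well-founded.* This happens exactly when the identifiable state has no infinite descending chain of worlds. For countable states of height $\alpha$, a prior of length at most $\omega^\alpha$ suffices, and this bound is optimal for every countable $\alpha\geq1$ (Theorems 4.2 and 4.3).
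3. *We locate the limit of universality for questions.* The theorem of Baltag et al. (2015) extends to a large class of states over uncountably many atoms (Theorem 5.3). It holds for all states if and only if the set of atoms is countable (Theorem 5.4). With continuum many atoms, conditioning is even weaker than learners that ignore the order of the data (Theorem 5.5).

Two remarks on motivation precede the formal part.

**Independence of the Prior** No single learner identifies both the finite subsets of $\mathbb N$ and $\mathbb N$ itself (Gold, 1967). A prior behaves differently, because background knowledge acts on it by deleting worlds. Our first result gives, for instance, one ordering of all recursively enumerable languages whose restriction identifies every identifiable class of them. The ordering is built without reference to any learner or tell-tale set.

**Uncountably Many Observations** When the data are exact real numbers, uncountable states can be identifiable. The finitely generated subgroups of $(\mathbb R,+)$ are an example: conjecture the group generated by the data. The earlier proofs enumerate the state in a sequence, so they do not apply here.

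## 1 Iterated Belief Revision

We work in ZFC, with an arbitrary set $\mathrm{Prop}$ of atoms. "Countable" includes finite. Apart from the size of $\mathrm{Prop}$, the framework is that of Gierasimczuk (2010).

**Definition 1.1.** A *world* is a countable subset of $\mathrm{Prop}$. An *epistemic state* is a set $S$ of worlds. For finite $F\subseteq\mathrm{Prop}$ we put $S[F]=\{t\in S\mid F\subseteq t\}$.

**Definition 1.2.** A *data sequence* is a finite sequence of finite sets of atoms, and a *data stream* is an infinite one. We write $\mathrm{set}(\sigma)$ for the union of the entries and $*$ for concatenation. A sequence $\sigma$ is *sound for* $s$ if $\mathrm{set}(\sigma)\subseteq s$. A stream $\varepsilon$ is a *stream for* $s$ if $\mathrm{set}(\varepsilon)=s$.

Only countable sets have streams, which is why worlds are taken to be countable.

**Definition 1.3.** A *prior* on $S$ is a total preorder $\leq$ on $S$, lower worlds being more plausible. The plausibility state $(S,\leq)$ *believes* a set $P$ of worlds if there is $w\in S$ such that every $u\in S$ with $u\leq w$ lies in $P$. We call $w$ a *witness* of the belief.

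Two disjoint sets are never both believed. The set $\{s\}$ is believed exactly when $s$ is the unique least world.

**Definition 1.4.** A *belief-revision method* maps a plausibility state and a data sequence to a new plausibility state. The following two methods process the entries $F$ of the sequence one at a time.

- *Conditioning* restricts the state to $S[F]$.
- *Lexicographic revision* moves $S[F]$ strictly below its complement and keeps the order inside each of the two parts.

A method is *order-preserving* if, after any $\sigma$, all worlds of $S[\mathrm{set}(\sigma)]$ are still present and are ordered as in the prior.

Order preservation is the iterated form of the first postulate of Darwiche & Pearl (1997). Conditioning, lexicographic revision and minimal revision all have it.

**Lemma 1.5.** *If $\sigma$ is sound for some world of $S$, then conditioning and lexicographic revision yield the same beliefs after $\sigma$, namely those of $(S[\mathrm{set}(\sigma)],\leq)$.*

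*Proof.* After lexicographic revision, two worlds are ordered by the last entry that separates them, and by the prior if no entry does. So the nonempty set $S[\mathrm{set}(\sigma)]$ carries the prior order and lies strictly below all other worlds. It therefore determines the beliefs. □

## 2 Learning Methods

It is convenient to treat identification as one question among others.

**Definition 2.1.** A *question* on $S$ is a function $f$ with domain $S$. Its values are the *answers*. A *learner* is a function $L$ on data sequences. It *solves* $f$ if, for every $s\in S$ and every stream $\varepsilon$ for $s$, we have $L(\varepsilon{\restriction}n)=f(s)$ for all large $n$. It *identifies* $S$ if it solves the question $f(s)=s$. A question is *solvable*, and a state *identifiable*, if such a learner exists. A learner is *set-driven* if $L(\sigma)$ depends only on $\mathrm{set}(\sigma)$.

**Definition 2.2.** A method and a prior on $S$ induce a learner for $f$. It outputs $a$ if the revised state believes $f^{-1}(a)$, and a symbol "?" if there is no such $a$. We say that *the prior solves $f$*, or *identifies $S$*, if the learner induced by conditioning does.

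By Lemma 1.5, using lexicographic revision here would give the same notion, so our results on priors hold for both methods. The learner induced by conditioning is set-driven.

We need the locking sequences of Blum & Blum (1975). The usual argument works for any $\mathrm{Prop}$.

**Lemma 2.3.** *Let $L$ solve $f$ on $S$, and let $s\in S$.*

1. *There is a* locking sequence *for $s$, that is, a sequence $\sigma$ sound for $s$ such that $L(\sigma*\tau)=f(s)$ for every $\tau$ sound for $s$.*
2. *If $\sigma$ is such a sequence, $t\in S$ and $\mathrm{set}(\sigma)\subseteq t\subseteq s$, then $f(t)=f(s)$.*
3. *If $L$ is set-driven, there is a finite $D\subseteq s$ such that $L$ outputs $f(s)$ on every finite $F$ with $D\subseteq F\subseteq s$.*

*Proof.* Write $s=\bigcup_n G_n$ with each $G_n$ finite. If (1) fails, alternately extend the current sequence to a sound one on which $L$ is wrong, and append the next $G_n$. This produces a stream for $s$ on which $L$ is wrong infinitely often. For (2), extend $\sigma$ to a stream for $t$. On this stream $L$ converges to $f(s)$. For (3), take $D=\mathrm{set}(\sigma)$. □

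Following Angluin (1980), a *tell-tale* for $s$ in $S$ is a finite $D\subseteq s$ such that no $t\in S$ satisfies $D\subseteq t\subsetneq s$. By (2), every world of an identifiable state has one.

**Lemma 2.4.** *If an order-preserving method identifies $S$ from the prior $\leq$, then*

$$\text{every } s\in S \text{ has a finite } D\subseteq s \text{ such that } s<t \text{ for all } t\in S[D]\setminus\{s\}. \tag{$*$}$$

*Conversely, a prior satisfying $(*)$ identifies $S$. Moreover, $(*)$ implies $s<t$ whenever $s\subsetneq t$.*

*Proof.* On a stream for $s$, let $D$ be the data seen at a stage when $\{s\}$ is believed. Order preservation gives $(*)$. Conversely, under $(*)$ the world $s$ is the unique least element of $S[F]$ whenever $D\subseteq F\subseteq s$. Finally, $s\subsetneq t$ implies $t\in S[D]\setminus\{s\}$. □

The next notion takes over the role of countability.

**Definition 2.5.** A state $U$ is *nameable* if there are finite sets $N_s\subseteq s$, for $s\in U$, such that the map $s\mapsto N_s$ is countable-to-one.

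**Proposition 2.6.** *Countable states, identifiable states and countable unions of nameable states are nameable.*

*Proof.* For a countable state take $N_s=\emptyset$. If $L$ identifies $U$, take $N_s=\mathrm{set}(\sigma_s)$, where $\sigma_s$ is a locking sequence for $s$. Then $s=L(\sigma_s)$, and only countably many sequences have a given finite content. In a countable union, give each world its name from the first state that contains it. □

## 3 Convergence from a Single Prior

We now make universality a property of the prior.

**Definition 3.1.** A prior $\leq$ on $U$ is *universal* if its restriction to each identifiable $S\subseteq U$ identifies $S$. It is *modest* if every $s\in U$ has a finite $D_s\subseteq s$ such that

$$t\in U[D_s]\text{ and }t\leq s\quad\text{imply}\quad t\subseteq s.$$

The state $U$ itself need not be identifiable.

**Proposition 3.2.** *For a prior on $U$ the following are equivalent.*

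1. *It is modest.*
2. *For every $S\subseteq U$, its restriction solves every solvable question on $S$.*
3. *It is universal.*

*Proof.* (1)⇒(2). Let $L$ solve $f$ on $S$, and let $\sigma$ be a locking sequence for $s\in S$. On a stream for $s$, the set $F$ of data eventually includes $D_s\cup\mathrm{set}(\sigma)$. Then every $t\in S[F]$ with $t\leq s$ satisfies $\mathrm{set}(\sigma)\subseteq t\subseteq s$, so $f(t)=f(s)$ by Lemma 2.3. Thus $s$ witnesses belief in the true answer.

(2)⇒(3) is immediate.

(3)⇒(1). Suppose that modesty fails at $s$. Call $t\in U$ a *rival* if $t\leq s$ and $t\not\subseteq s$. Every finite subset of $s$ is included in a rival.

If some rival $t$ includes $s$, consider the list $s,t$. Otherwise, choose finite sets $F_0\subseteq F_1\subseteq\cdots$ with union $s$ and rivals $t_n\supseteq F_n$, putting an atom of $s\setminus t_n$ into $F_{n+1}$. In this case consider the list $s,t_0,t_1,\ldots$

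In either list, no world is included in an earlier one. So the set $S$ of listed worlds is identified by conjecturing the first world consistent with the data. But $(*)$ fails at $s$ in $S$, and the prior is not universal. □

We first construct a modest prior for a countable state. Each world is approached from above along a greedily chosen chain, and the chains are compared in the Kleene–Brouwer order.

**Definition 3.3.** Let $U$ be countable and let $i:U\to\mathbb N$ be injective. We call $i(u)$ the *index* of $u$. The *path* $\pi(t)=(v_1,v_2,\ldots)$ of $t\in U$ is defined as follows.

- The entry $v_1$ is the world of least index that includes $t$.
- If $v_j\neq t$, then $v_{j+1}$ is the world of least index with $t\subseteq v_{j+1}\subsetneq v_j$.
- If $v_j=t$, the path ends.

In the *path order*, $t<s$ holds if $\pi(t)$ properly extends $\pi(s)$, or if, at the first position where the two paths have different entries, the entry of $\pi(t)$ has the smaller index.

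Descending chains picked from an enumeration also underlie the critical languages of Kleinberg & Mullainathan (2024). Kleene–Brouwer orders are used for a different learning criterion by Lu (2026).

**Lemma 3.4.** *The path of $t$ is finite, ends in $t$, and has only entries of index at most $i(t)$. Each of its nonempty initial segments is the path of its last entry. The path order is linear.*

*Proof.* The world $t$ is a candidate at every step, so all entries exist and have index at most $i(t)$. The world $v_{j+1}$ was already a candidate at step $j$, so $i(v_j)<i(v_{j+1})$. Hence the path ends, and it ends in $t$.

Let $s=v_m$. At each step $j\leq m$, inductively, the candidates for $s$ are among the candidates for $t$, and they include $v_j$. So $\pi(s)=(v_1,\ldots,v_m)$.

Finally, $\pi$ is injective, and the Kleene–Brouwer order on finite sequences of natural numbers is linear. □

The finite sets in the next proof exclude worlds of smaller index, as in Gierasimczuk's construction of ordering tell-tales.

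**Lemma 3.5.** *The path order is modest.*

*Proof.* Let $D_s$ contain one atom of $s\setminus u$ for each $u\in U$ with $i(u)<i(s)$ and $s\not\subseteq u$. Suppose that $t\in U[D_s]$ and $t<s$. If $\pi(t)$ extends $\pi(s)$, then $s$ is an entry of $\pi(t)$, so $t\subseteq s$.

Otherwise let $v$ and $v'$ be the entries of $\pi(t)$ and $\pi(s)$ at the first difference. Then $i(v)<i(v')\leq i(s)$. Since $D_s\subseteq t\subseteq v$, the choice of $D_s$ gives $s\subseteq v$. Also $v$ is properly included in the preceding common entry, if there is one. So $v$ was a candidate for $s$ at this step, contradicting the choice of $v'$. □

To pass to uncountable states we cut them into countable levels. A decomposition of this kind is known in topology. Fleissner (1986) shows that a $T_1$ space with a point-countable base can be well-ordered with closed initial segments if and only if it has a closure-preserving cover by countable closed sets. In our setting, $T_1$ means that no world includes another.

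**Lemma 3.6.** *Suppose that each element $x$ of a set $I$ is assigned a countable set $J(x)\subseteq I$. Then there is a map $\ell$ from $I$ to the ordinals below $|I|$, with countable fibres, such that $y\in J(x)$ implies $\ell(y)\leq\ell(x)$.*

*Proof.* Enumerate $I$ as $(x_\xi)_{\xi<|I|}$. Let $R_\xi$ be the least set that contains $x_\xi$ and includes $J(x)$ whenever it contains $x$. This set is countable. Let $\ell(x)$ be the least $\xi$ with $x\in R_\xi$. The fibre over $\xi$ lies in $R_\xi$, and $y\in J(x)$ implies $y\in R_{\ell(x)}$. □

**Theorem 3.7.** *Let $U$ be a nameable state over any set of atoms. There is a linear order on $U$ whose restrictions allow conditioning and lexicographic revision to identify every identifiable $S\subseteq U$, and to solve every solvable question on every $S\subseteq U$.*

*Proof.* By Proposition 3.2 it suffices to find a modest linear order. If $U$ is countable, take a path order.

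Otherwise put $J(t)=\{s\in U\mid N_s\subseteq t\}$. This set is countable, because $t$ has countably many finite subsets and each of them names countably many worlds. Take $\ell$ from Lemma 3.6. Order the worlds first by $\ell$, and inside each fibre by a path order of that fibre.

Given $s$, let $D_s$ be the union of $N_s$ and the set that Lemma 3.5 provides for $s$ within its fibre. Suppose that $t\in U[D_s]$ and $t\leq s$. Then $s\in J(t)$, so $\ell(s)\leq\ell(t)$. Since $t\leq s$, also $\ell(t)\leq\ell(s)$. The two worlds therefore lie in the same fibre, and Lemma 3.5 gives $t\subseteq s$. □

Taking $U=S$ removes the countability assumption from the original theorem, and from the non-effective form of Angluin's characterization.

**Corollary 3.8.** *Over any set of atoms, the following are equivalent.*

1. *$S$ is identifiable.*
2. *$S$ is nameable and each of its worlds has a tell-tale.*
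3. *Conditioning and lexicographic revision identify $S$ from some linear prior.*

*Proof.* (1)⇒(2) follows from Lemma 2.3 and Proposition 2.6. For (2)⇒(3), take the modest order of Theorem 3.7. The union of $D_s$ and a tell-tale for $s$ satisfies $(*)$. The implication (3)⇒(1) is trivial. □

The hypothesis of Theorem 3.7 cannot be dropped.

**Proposition 3.9.** *A state with no uncountable $\subseteq$-chain has a universal prior if and only if it is nameable. The state $\mathcal P(\mathbb N)$ has no universal prior.*

*Proof.* One direction is Theorem 3.7. For the other, a universal prior is modest. If $D_s=D_t$ and $t\leq s$, then $t\subseteq s$. So the fibres of $s\mapsto D_s$ are chains, and hence countable.

A universal prior on $\mathcal P(\mathbb N)$ would restrict to one on an uncountable $\subseteq$-antichain. That antichain would be nameable, but a nameable state over countably many atoms is countable. □

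### 3.1 Erroneous Information

The same prior tolerates corrected errors and arbitrary additional true information. To state this, we let lexicographic revision act on any $X\subseteq S$, by moving $X$ below its complement. The cancellation of corrected errors goes back to Gierasimczuk (2010, Proposition 4.6.6).

**Proposition 3.10.** *Let $\leq$ be a modest prior on $U$, let $f$ be solvable on $S\subseteq U$, and let $s\in S$. Let $X_0,X_1,\ldots\subseteq S$ satisfy the following conditions.*

1. *For every $p\in s$ there is $n$ with $s\in X_n\subseteq S[\{p\}]$.*
2. *Only finitely many $X_n$ omit $s$, and for each of them there is $m>n$ with $s\in X_m$ and $X_m\cap X_n=\emptyset$.*

*Then iterated lexicographic revision of $(S,\leq)$ believes the answer $f(s)$ from some stage on.*

*Proof.* Let $\sigma$ be a locking sequence for $s$. Consider any stage by which all errors and their corrections have appeared, and each atom of $D_s\cup\mathrm{set}(\sigma)$ has been reported as in (1). Let $t$ be at least as plausible as $s$ at this stage.

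Suppose that some datum so far separates $s$ and $t$. The last such datum must contain $t$ and omit $s$. Its correction comes later and also separates them, a contradiction. So no datum separates them. Hence $t\leq s$ in the prior and $t\supseteq D_s\cup\mathrm{set}(\sigma)$. Modesty and Lemma 2.3 give $f(t)=f(s)$. □

**Summary** Within a nameable range of worlds, the prior can be fixed before the background knowledge and the question are known. The number of atoms plays no role.

## 4 Standard Priors

Well-founded priors are called *standard*. The *length* of such a prior is the order type of its set of equivalence classes. Gierasimczuk (2010, Proposition 4.5.17) showed that a particular infinite descending chain of worlds has no successful standard prior. We show that such chains are the only obstruction.

Suppose that $U$ has no chain $s_0\supsetneq s_1\supsetneq\cdots$. Define the *rank* of a world and the *height* of $U$ by

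$$\rho(s)=\sup\{\rho(t)+1\mid t\in U,\ t\subsetneq s\},\qquad h(U)=\sup\{\rho(s)+1\mid s\in U\}.$$

**Lemma 4.1.** *If $U$ is nameable and has no infinite descending chain, then the order constructed in Theorem 3.7 is a well-order. Its length is at most $\omega^{h(U)}$ if $U$ is countable, and is the initial ordinal $|U|$ otherwise.*

*Proof.* Let $U$ be countable. Let $T_s$ be the set of worlds whose path extends or equals $\pi(s)$. Call $t$ a *child* of $s$ if $\pi(t)$ extends $\pi(s)$ by one entry. By Lemma 3.4, $T_s$ consists of the sets $T_t$ for the children $t$, arranged by increasing index of $t$, followed by $s$.

We show by induction on rank that $T_s$ is well-ordered, with length less than $\omega^{\rho(s)+1}$. For a child $t$ we have $\rho(t)+1\leq\rho(s)$, so $T_t$ has length less than $\omega^{\rho(s)}$. A finite or $\omega$-indexed sum of ordinals below $\omega^\gamma$ is at most $\omega^\gamma$. Hence $T_s$ has length at most $\omega^{\rho(s)}+1<\omega^{\rho(s)+1}$.

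In the same way, $U$ is the sum of the sets $T_t$ with $\pi(t)=(t)$, each of length less than $\omega^{h(U)}$. This gives the bound.

If $U$ is uncountable, the order is a well-ordered sum of countable well-orders, indexed by ordinals below $|U|$. Each world has fewer than $|U|$ predecessors, so the length is $|U|$. □

**Theorem 4.2.** *For a state $S$ over any set of atoms, the following are equivalent.*

1. *Some order-preserving method identifies $S$ from a well-founded prior.*
2. *$S$ is identifiable and has no infinite descending chain.*
3. *Conditioning and lexicographic revision identify $S$ from a well-order.*

*The well-order can be chosen of length at most $\omega^{h(S)}$ if $S$ is countable, and of length $|S|$ otherwise.*

*Proof.* For (1)⇒(2), Lemma 2.4 shows that a descending chain of worlds would be strictly descending in the prior. Theorem 3.7 and Lemma 4.1 give (2)⇒(3) and the bounds. The implication (3)⇒(1) is trivial. □

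The countable bound cannot be lowered, even by allowing ties or by using another order-preserving method.

**Theorem 4.3.** *For every countable ordinal $\alpha\geq1$ there is a countable identifiable state $S_\alpha$ of height $\alpha$ on which every well-founded prior satisfying $(*)$ has length at least $\omega^\alpha$.*

*Proof.* We use recursion on $\alpha$, starting from $S_0=\emptyset$. Let $(\beta_n)_{n\in\mathbb N}$ list the ordinals below $\alpha$, each infinitely often. Take pairwise disjoint countable sets of atoms

$$P_n=Q_n\sqcup Z_n\sqcup\{c_n\},$$

where $Z_n$ is infinite and $Q_n$ carries a copy $S^{(n)}$ of $S_{\beta_n}$. Choose increasing finite sets $E_n\subseteq\bigcup_{k<n}P_k$ whose union is $\bigcup_kP_k$. Put

$$m_n=E_n\cup P_n,\qquad B_n=\{E_n\cup Z_n\cup x\mid x\in S^{(n)}\}\cup\{m_n\},\qquad S_\alpha=\bigcup_nB_n.$$

A world outside $B_n$ contains only finitely many atoms of $Z_n$, so it includes no world of $B_n$. Thus inclusions occur only within the blocks $B_n$. It follows that $\rho(m_n)=\beta_n$ and $h(S_\alpha)=\alpha$. The set $\{c_n\}$ is a tell-tale for $m_n$, and a tell-tale for $x$ in $S^{(n)}$ is one for $E_n\cup Z_n\cup x$. By Corollary 3.8, $S_\alpha$ is identifiable.

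Let $\leq$ be a well-founded prior satisfying $(*)$. We make two observations.

1. *The block $B_n$ has length at least $\omega^{\beta_n}$.* This is trivial for $\beta_n=0$. Otherwise, the prior induces a prior on $S^{(n)}$. If $D$ satisfies $(*)$ for $E_n\cup Z_n\cup x$, then $D\cap x$ satisfies $(*)$ for $x$. So the induction hypothesis applies.
2. *For all large $k$, the block $B_n$ lies strictly below $B_k$.* By Lemma 2.4, $m_n$ is the greatest element of $B_n$. The finite set given by $(*)$ for $m_n$ is included in $E_k$ for all large $k$, and then in every world of $B_k$.

Given any ordinals $\gamma_0,\gamma_1,\ldots<\alpha$, we can therefore choose blocks $B_{n_0},B_{n_1},\ldots$, each strictly below the next, with $\beta_{n_j}=\gamma_j$. The length of the prior is then at least $\sum_j\omega^{\gamma_j}$. If $\alpha=\beta+1$, take every $\gamma_j=\beta$. If $\alpha$ is a limit, take the $\gamma_j$ increasing and cofinal in $\alpha$. In both cases the sum is $\omega^\alpha$. □

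**Summary** Insisting on a standard prior costs exactly the states with an infinite descending chain. For the remaining countable states, no single countable ordinal bounds the length of the priors that are needed.

## 5 Answering Questions

A question can be solvable on a state that is not nameable. Over countably many atoms, Baltag et al. (2015) showed that conditioning is still universal in this case. We extend their theorem and then show where it fails.

**Definition 5.1.** A set $V$ of worlds is *stratified* if there is $d:\mathrm{Prop}\to\mathbb N$ such that $\{p\in s\mid d(p)\leq n\}$ is finite for all $s\in V$ and all $n$. A state $U$ is *layered* if there is a map $\ell$ from $U$ to a linear order such that:

1. every fibre of $\ell$ is stratified;
2. every $s\in U$ has a finite $D\subseteq s$ with $\ell(t)\geq\ell(s)$ for all $t\in U[D]$.

**Proposition 5.2.** *A state $U$ is layered in each of the following cases.*

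1. *$\mathrm{Prop}$ is countable.*
2. *$\mathrm{Prop}=\mathbb N\times Y$ for some set $Y$, and the worlds are graphs of partial functions from $\mathbb N$ to $Y$.*
3. *There is a solvable question $f$ on $U$ such that $\bigcup f^{-1}(a)$ is countable for every answer $a$.*

Case (2) covers exact measurements of countably many real quantities. Case (3) covers all identifiable states.

*Proof.* In the first two cases let $\ell$ be constant. Take $d$ injective in case (1), and $d(n,y)=n$ in case (2).

In case (3), let $L$ solve $f$ and choose a locking sequence $\sigma_s$ for each $s\in U$. Let $I$ be the set of chosen sequences. For $\sigma\in I$ put

$$W_\sigma=\bigcup f^{-1}(L(\sigma)),\qquad J(\sigma)=\{\tau\in I\mid\mathrm{set}(\tau)\subseteq W_\sigma\}.$$

Both sets are countable, and $s\subseteq W_{\sigma_s}$. Take $\ell'$ on $I$ from Lemma 3.6 and put $\ell(s)=\ell'(\sigma_s)$. If $t\supseteq\mathrm{set}(\sigma_s)$, then $\sigma_s\in J(\sigma_t)$, so $\ell(s)\leq\ell(t)$. The worlds in one fibre of $\ell$ draw their atoms from countably many sets $W_\sigma$. So the fibre involves countably many atoms and is stratified. □

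Like the proof of Baltag et al. (2015), the next one compares worlds lexicographically according to the hypotheses they refute. We count the refutations stratum by stratum, so that no list of all hypotheses is needed.

**Theorem 5.3.** *On a layered state, every solvable question is solved by some prior. More strongly, let $U$ be layered and let $L_0,L_1,\ldots$ be learners. There is one prior on $U$ whose restriction to any $S\subseteq U$ solves every question on $S$ that some $L_k$ solves.*

*Proof.* Fix $\ell$, and a stratifying function $d$ for each fibre. Write $s|n=\{p\in s\mid d(p)\leq n\}$, using the function of the fibre of $s$. Let $\Sigma_n(s)$ be the finite set of pairs $(k,\sigma)$ such that $k\leq n$, the sequence $\sigma$ has length at most $n$, and $\mathrm{set}(\sigma)\subseteq s|n$.

Say that $s$ *unlocks* $(k,\sigma)$ if $L_k(\sigma*\tau)\neq L_k(\sigma)$ for some $\tau$ sound for $s$. Let $X_n(s)$ be the set of pairs in $\Sigma_n(s)$ that $s$ unlocks, and put

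$$r_n(s)=\#(s|n)+\#X_n(s).$$

The prior compares worlds by the lexicographic order of the sequences $(\ell(s),r_0(s),r_1(s),\ldots)$.

Suppose that $L_k$ solves $f$ on $S$. Let $\sigma$ be a locking sequence for $s\in S$, and choose $n$ with $(k,\sigma)\in\Sigma_n(s)$. Note that $(k,\sigma)\notin X_n(s)$. Let $D\subseteq s$ be a finite set that includes:

- the set given for $s$ by Definition 5.1(2);
- the set $s|n$;
- for each pair in $X_n(s)$, the content of one sequence $\tau$ by which $s$ unlocks it.

Let $t\in S[D]$ with $t\leq s$. Then $\ell(t)=\ell(s)$. For every $m\leq n$ we have $s|m\subseteq t|m$. Since $X_m(s)\subseteq X_n(s)$, we also have $X_m(s)\subseteq X_m(t)$. So $r_m(s)\leq r_m(t)$ for all $m\leq n$. As $t\leq s$, these are all equalities, and in particular $X_n(t)=X_n(s)$.

The pair $(k,\sigma)$ thus belongs to $\Sigma_n(t)$ and is not unlocked by $t$. Extending $\sigma$ to a stream for $t$ gives $f(t)=L_k(\sigma)=f(s)$. Hence $s$ witnesses belief in the true answer as soon as the data include $D$. □

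For example, one prior on all of $\mathcal P(\mathbb N)$ solves every question, on every substate, that a total computable learner solves.

We turn to the negative results. In the first, each of the two answers involves $\aleph_1$ atoms, so the countability condition in Proposition 5.2(3) is sharp.

**Theorem 5.4.** *Over $\aleph_1$ atoms there is a solvable question with two answers that no set-driven learner solves. Consequently, conditioning and lexicographic revision are universal for all questions on all states over $\mathrm{Prop}$ if and only if $\mathrm{Prop}$ is countable.*

*Proof.* Take distinct atoms $a_\xi,b_\xi$ for $\xi<\omega_1$. For a limit ordinal $\delta<\omega_1$ and $i<\delta$, put

$$s_{i,\delta}=\{a_\xi\mid\xi<\delta\}\cup\{b_\xi\mid\xi<\delta,\ \xi\neq i\}.$$

The state consists of these worlds, and the question is whether $i$ is finite.

Call an observed atom $a_\xi$ *unmatched* if $b_\xi$ has not yet been observed. A learner can select the earliest observed unmatched atom, breaking ties by subscript, and say whether its subscript is finite. On a stream for $s_{i,\delta}$, the atom $a_i$ is never matched, while the finitely many other atoms $a_\xi$ observed no later than $a_i$ are eventually matched. So this learner solves the question.

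Suppose that a set-driven learner solves it. Let $D_{i,\delta}\subseteq s_{i,\delta}$ be given by Lemma 2.3(3), and fix $i$. The subscripts in $D_{i,\delta}$ are bounded by some ordinal below $\delta$. By Fodor's pressing-down lemma, one bound serves for uncountably many $\delta$. Only countably many finite sets of atoms respect that bound. So there is a finite set $D_i$ with $D_{i,\delta}=D_i$ for uncountably many $\delta$.

Choose an infinite $j<\omega_1$ with $b_j\notin\bigcup_{i<\omega}D_i$. Then choose a finite $i$ with $b_i\notin D_j$. The set $F=D_i\cup D_j$ contains neither $b_i$ nor $b_j$. Take $\delta,\delta'$ above all subscripts in $F$ with $D_{i,\delta}=D_i$ and $D_{j,\delta'}=D_j$. Then

$$D_{i,\delta}\subseteq F\subseteq s_{i,\delta}\qquad\text{and}\qquad D_{j,\delta'}\subseteq F\subseteq s_{j,\delta'}.$$

On $F$ the learner must give both answers, a contradiction.

The second claim follows, since conditioning is set-driven and Theorem 5.3 covers countable $\mathrm{Prop}$. □

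In this example conditioning fails because it forgets the order of the data. The next example shows that the transitivity of plausibility is a separate obstacle. Its last step is an instance of the rule Loop of Kraus, Lehmann, & Magidor (1990).

**Theorem 5.5.** *Over $2^{\aleph_0}$ atoms there is a question that a set-driven learner solves but no prior solves.*

*Proof.* Let $X=\{0,1,2\}^{\mathbb N}$. Write $x\unrhd y$ if $x=y$, or if $x(n)\equiv y(n)+1\pmod 3$ at the first position $n$ where they differ. This relation is antisymmetric. Take distinct atoms $a_y,b_y$ for $y\in X$. For countable $C\subseteq X$ and $x\in C$, put

$$s_{x,C}=\{a_y\mid y\in C\}\cup\{b_y\mid y\in C,\ x\unrhd y\}.$$

Let $S$ consist of these worlds. By antisymmetry, $x$ is the only point such that $b_x\in s_{x,C}$ and $x\unrhd y$ for all $b_y\in s_{x,C}$. So $f(s_{x,C})=x$ defines a question. Applying the same description to the finite set of data gives a set-driven learner, which is correct once $b_x$ has appeared.

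Suppose that a prior solves $f$, and let $g$ be the set-driven learner it induces. Put $W_x=\{a_y\mid y\in X\}\cup\{b_y\mid x\unrhd y\}$.

*Step 1. For each $x$ there is a finite $H_x\subseteq W_x$ such that $g(F)=x$ for all finite $F$ with $H_x\subseteq F\subseteq W_x$.*

Otherwise we can choose finite sets $F_0\subseteq F_1\subseteq\cdots\subseteq W_x$ with $g(F_n)\neq x$, such that $b_x\in F_0$ and $F_{n+1}$ contains every atom of $W_x$ whose subscript occurs in $F_n$. Their union is a world $s_{x,C}$. So $(F_n)$ is a stream on which $g$ fails.

*Step 2. There are distinct $x_0,x_1,x_2$ such that $x_{i+1}\unrhd y$ whenever $b_y\in H_{x_i}$, with indices taken modulo 3.*

Choose $n(x)$ so that every $y\neq x$ with $b_y\in H_x$ differs from $x$ within the first $n(x)$ positions. By the Baire category theorem, there are $n$ and a finite word $w$ such that $\{x\mid n(x)=n\}$ is dense among the extensions of $w$. We may assume that $w$ has length at least $n$. For $i=0,1,2$, choose $x_i$ extending $wi$ with $n(x_i)=n$.

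Then $x_{i+1}\unrhd x_i$. If $b_y\in H_{x_i}$ and $y\neq x_i$, then $x_i\unrhd y$ is decided within the first $n$ positions. There $x_i$ and $x_{i+1}$ agree, so $x_{i+1}\unrhd y$.

*Step 3. These three points contradict the existence of the prior.*

Let $E$ consist of the atoms $a_y$ for all subscripts $y$ occurring in $H_{x_0}\cup H_{x_1}\cup H_{x_2}$. Put $A_i=S[E\cup H_{x_i}]$. By Step 1, the state $(A_i,\leq)$ believes the answer $x_i$. Let $w_i\in A_i$ be a witness, so that in particular $f(w_i)=x_i$.

The world $w_{i+1}$ includes $E$ and has answer $x_{i+1}$. By Step 2 it includes $H_{x_i}$, so $w_{i+1}\in A_i$. Now choose $i$ so that $w_{i+1}$ is least among the three witnesses. Then $w_{i+1}\in A_i$ and $w_{i+1}\leq w_i$, which gives $f(w_{i+1})=x_i$. This is a contradiction. □

**Summary** For identification, universality needs no assumption on the number of atoms. For general questions it holds on all layered states, and it fails on some state at the first uncountable cardinal.

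## 6 Conclusions and Perspectives

We have shown that a successful prior need not be designed for the problem at hand. On any nameable range of worlds, one linear order serves for all substates and all solvable questions. The same order is well-founded whenever inclusion is, and its length meets the optimal bound in terms of height. Beyond countably many atoms, identification and question answering come apart: conditioning and lexicographic revision remain universal for the first, but not for the second.

Two problems are left open. Proposition 3.9 characterizes the states with a universal prior only in the absence of uncountable chains. That restriction matters, since inclusion is a modest prior on any chain, nameable or not. We also do not know whether Theorem 5.5 can be proved in ZFC with $\aleph_1$ atoms.
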